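# A short proof of the influence function formula for the Stahel-Donoho estimator of smallest outlyingness

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Stahel-Donoho estimator of smallest outlyingness is the mean and covariance matrix of the least outlying fraction of the data. Debruyne and Hubert (2009) computed its influence function at spherical distributions with a decreasing density generator, for an outlyingness built on smooth M-estimators. We give a short self-contained proof in that setting, with the generator continuous at the trimming quantile. It covers every contamination point for which the functionals are defined. Centring the integrand on the trimming sphere makes the trimming threshold cancel, so that it never has to be differentiated. Two scale factors in the published formulas are corrected.

*Key words:* Covariance estimation, influence function, projection depth, trimming.

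## 1 Introduction

A few outliers are enough to ruin the sample mean and covariance matrix. Stahel (1981) and Donoho (1982) therefore proposed to downweight observations that look extreme in some univariate projection. The influence function of their estimator was studied by Gervini (2002) and Zuo and Cui (2005). The MCD estimator (Rousseeuw, 1984) instead retains a fixed fraction of the data, and its influence function was found by Croux and Haesbroeck (1999). Retaining the fraction with smallest outlyingness gives the estimator $SD_{so}$ of Hubert et al. (2005). Its influence function is Theorem 1 of Debruyne and Hubert (2009).

Their proof cuts the contaminated trimming region into $(p-1)$-dimensional balls and differentiates the radius of each slice. It then solves the differentiated mass constraint for the derivative of the threshold, substitutes this back, and reduces the resulting integrals with Theorem 2 of Gervini (2002). We need none of these steps. To first order, a change of threshold moves the boundary equally in all directions, so it has no effect on the integral of a function that averages to zero over the boundary sphere. Because the retained mass is fixed, every integrand can be centred in this way. The outcome is one scalar formula, which gives both location and scatter and is proved by elementary calculus.

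The ingredients have precedents. The closest is Zuo (2006), who used the directional radius of the trimming region to find the influence function of a mean trimmed at a fixed level of projection depth, also at non-spherical distributions. Cholaquidis et al. (2025) treat fixed levels of other depths. Our expansion (9) is the spherical case of Zuo's Theorem 1 with a moving level. We prove it directly by the envelope argument of Danskin (1967). Similar radial expansions are used in convex geometry (Huang et al., 2016). The linearization of the univariate M-estimators is standard, and the subtraction of a boundary value is familiar from univariate trimmed means (Huber, 1981).

Section 2 fixes notation and assumptions. Section 3 states the results, and Section 4 explains the correction to the published formulas. The proofs are in the appendix.

## 2 Definitions

### 2.1 Location and scatter functionals

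Let $p\ge2$ and $0<\alpha<1$. The location $m$ and scale $s>0$ of a univariate variable $Z$ are any solution of

$$
E\psi\Big(\frac{Z-m}{s}\Big)=0,\qquad E\rho\Big(\frac{Z-m}{s}\Big)=K. \tag{1}
$$

We assume the following.

- $\psi$ is odd and $\rho$ is even. Both are bounded, continuously differentiable and non-decreasing on $[0,\infty)$.
- $\psi(w)>0$ and $\rho'(w)>0$ for small $w>0$, and $\rho(0)<K<\rho(\infty)$.
- $w\psi'(w)$ and $w\rho'(w)$ are bounded.

These are the conditions of Debruyne and Hubert (2009), without those on second derivatives.

For a distribution $G$ on $\mathbb R^p$, let $G^a$ be its image under $x\mapsto a^\top x$. The outlyingness is

$$
r(x;G)=\sup_{\|a\|=1}\frac{|a^\top x-m(G^a)|}{s(G^a)}.
$$

Put $A(G)=\{x:r(x;G)\le\lambda\}$, with $\lambda$ the smallest number for which this set has $G$-probability at least $1-\alpha$. The original definition requires this probability to equal $1-\alpha$, and we call $G$ *admissible* when it does. For admissible $G$ and continuous $h$, set

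$$
M_h(G)=\frac1{1-\alpha}\int_{A(G)}h\,dG .
$$

The $SD_{so}$ functionals are

$$
T_{so}=M_x,\qquad V_{so}=c_\alpha\big(M_{xx^\top}-T_{so}T_{so}^\top\big), \tag{2}
$$

where $c_\alpha$ is a consistency factor.

### 2.2 Spherical distributions

Let $X\sim F$ have density $g(\|x\|^2)$ with $g$ non-increasing. Write $X=RU$, where $R=\|X\|$ and $U$ is uniform on the unit sphere and independent of $R$. The density of $R$ is

$$
f(t)=\omega_p\,t^{p-1}g(t^2),\qquad \omega_p=2\pi^{p/2}/\Gamma(p/2).
$$

Let $q_\alpha$ be the $(1-\alpha)$ quantile of $R^2$, and put $\kappa=\sqrt{q_\alpha}$. We take $g$ continuous at $q_\alpha$. This is implicit in the original theorem, whose formulas contain $g(q_\alpha)$, a value that $F$ does not determine at a jump. Monotonicity and $\alpha>0$ give $g(q_\alpha)>0$, so $f(\kappa)>0$ and $X_1$ has a positive density near zero.

The function $\gamma\mapsto E\rho(\gamma X_1)$ increases continuously and strictly from $\rho(0)$ to $\rho(\infty)$ on $[0,\infty)$. Hence $E\rho(X_1/s_0)=K$ for a unique $s_0>0$. The pair $(0,s_0)$ is the only solution of (1) at $F^a$ (see Step 1 of the appendix). Thus $A(F)$ is the ball of radius $\kappa$ and $T_{so}(F)=0$. We choose $c_\alpha$ so that $V_{so}(F)=I$.

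### 2.3 Influence functions

Let $F_\epsilon=(1-\epsilon)F+\epsilon\Delta_z$, with $\Delta_z$ the point mass at $z$. The influence function (Hampel et al., 1986) of a functional $T$ is

$$
IF(z;T,F)=\lim_{\epsilon\downarrow0}\frac{T(F_\epsilon)-T(F)}{\epsilon}.
$$

For $\|z\|\ne\kappa$ we prove that $F_\epsilon$ is admissible for all small $\epsilon$. For $\|z\|=\kappa$ the atom can make the retained mass jump over $1-\alpha$, as the remark at the end of the appendix shows. The limit is then taken over admissible $F_\epsilon$, and has a meaning only if these occur for arbitrarily small $\epsilon$.

Finally, put $B=E\psi'(X_1/s_0)$ and $D=E\big(\rho'(X_1/s_0)X_1/s_0\big)$. Both are positive, because $\psi'(w)$ and $w\rho'(w)$ are continuous, non-negative, and not identically zero in any neighbourhood of the origin. Define

$$
\xi(y)=\frac{s_0\,\psi(y/s_0)}{B},\qquad 
\eta(y)=\frac{\rho(y/s_0)-K}{D},\qquad 
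v(u)=\xi(u^\top z)+\kappa\,\eta(u^\top z).
$$

Here $\xi$ and $\eta$ are the influence functions of $m$ and $\log s$. The first is odd and the second is even.

## 3 The influence function of $SD_{so}$

**Theorem 1** *Assume the conditions of Section 2 and let $z\in\mathbb R^p$. If $\|z\|^2=q_\alpha$, suppose that $F_\epsilon$ is admissible for arbitrarily small $\epsilon$. Then the influence functions exist and equal*

$$
IF(z;T_{so},F)=w_\mu(\|z\|)\,z,\qquad IF(z;V_{so},F)=w_1(\|z\|)\,zz^\top+w_2(\|z\|)\,I,
$$

*where*

$$
\begin{aligned}
w_\mu(t)&=\frac{\mathbf 1(t^2\le q_\alpha)}{1-\alpha}+\frac{g(q_\alpha)}{1-\alpha}\,\frac{d_0(t)}{t},\\
w_1(t)&=\frac{c_\alpha}{1-\alpha}\mathbf 1(t^2\le q_\alpha)+\frac{c_\alpha\, g(q_\alpha)}{1-\alpha}\,\frac{d_1(t)}{t^2},\\
w_2(t)&=-1+\frac{c_\alpha q_\alpha}{p}\Big(1-\frac{\mathbf 1(t^2\le q_\alpha)}{1-\alpha}\Big)-\frac{c_\alpha\, g(q_\alpha)}{1-\alpha}\Big(\frac{q_\alpha d_2(t)}{p}-\frac{d_3(t)}{p-1}\Big),
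\end{aligned}
$$

*and, with $C_p=4\pi^{(p-1)/2}/\Gamma(\frac{p-1}2)$,*

$$
\begin{aligned}
d_0(t)&=C_p\,\kappa\int_0^\kappa \xi(x_1t/\kappa)\,x_1\,(q_\alpha-x_1^2)^{\frac{p-3}2}\,dx_1,\\
d_1(t)&=C_p\,q_\alpha\int_0^\kappa \eta(x_1t/\kappa)\,\frac{px_1^2-q_\alpha}{p-1}\,(q_\alpha-x_1^2)^{\frac{p-3}2}\,dx_1,\\
d_2(t)&=C_p\,q_\alpha\int_0^\kappa \eta(x_1t/\kappa)\,(q_\alpha-x_1^2)^{\frac{p-3}2}\,dx_1,\\
d_3(t)&=C_p\,q_\alpha\int_0^\kappa \eta(x_1t/\kappa)\,(q_\alpha-x_1^2)^{\frac{p-1}2}\,dx_1.
\end{aligned}
$$

*At $t=0$ the quotients $d_0(t)/t$ and $d_1(t)/t^2$ are read as zero.*

The theorem follows by taking $h(x)=x_i$ and $h(x)=x_ix_j$ in the next formula.

**Proposition 1** *Under the same conditions, let $h:\mathbb R^p\to\mathbb R$ be continuous and put $\bar h=Eh(\kappa U)$. Then*

$$
IF(z;M_h,F)=\bar h-M_h(F)+\frac{(h(z)-\bar h)\,\mathbf 1(\|z\|\le\kappa)+f(\kappa)\,E\big[(h(\kappa U)-\bar h)\,v(U)\big]}{1-\alpha}. \tag{3}
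$$

Both results are proved in the appendix.

## 4 Comparison with the published formulas

The expressions for $w_\mu$, $w_1$ and $w_2$ in terms of the $d_j$ are exactly those of Debruyne and Hubert (2009). The functions $d_j^{DH}$ printed there differ from ours by two scale factors:

$$
d_j(t)=s_0^2\;d_j^{DH}\big(t/\sqrt{q_\alpha}\big),\qquad j=0,1,2,3. \tag{4}
$$

The factor $s_0^2$ reflects that $r^2(x;F)=\|x\|^2/s_0^2$. The factor $\sqrt{q_\alpha}$ reflects that a boundary point $x$ corresponds to the unit direction $x/\sqrt{q_\alpha}$.

The need for a correction can be seen without our proof. The printed location term is

$$
d_0^{DH}(t)=C_p\,\frac{\kappa}{s_0B}\int_0^\kappa\psi(x_1t/s_0)\,x_1\,(q_\alpha-x_1^2)^{\frac{p-3}2}\,dx_1, \tag{5}
$$

which is positive for $t>0$. Replace $\psi(w)$ and $\rho(w)$ by $\psi(kw)$ and $\rho(kw)$, with $k>0$. This multiplies every scale $s$ by $k$ and leaves $m$, the region $A(G)$ and hence $T_{so}$ unchanged. But both $s_0$ and $B$ are multiplied by $k$, so (5) is divided by $k^2$. The printed formula therefore cannot hold in general, whereas our $d_j$ are invariant under this substitution. We have not examined whether the numerical results of that paper are affected.

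## 5 Conclusion

At a spherical model as in Section 2, contamination moves the boundary of the trimming region in direction $u$ by $\epsilon v(u)$ plus a term that does not depend on $u$, up to $o(\epsilon)$. A centred integrand does not detect the second term. This yields the influence function of every trimmed moment at once, and in particular those of the $SD_{so}$ location and scatter functionals, with the normalization (4).

## 6 Appendix

### Proof of Proposition 1

Fix $z$ and write $A_\epsilon=A(F_\epsilon)$. Throughout, $\epsilon$ is small, and all $O$ and $o$ terms are uniform in $x$ and in the unit vectors $a$ and $u$.

*Step 1: the projections.* Let $(m,s)$ solve (1) at $F_\epsilon^a=(1-\epsilon)F^a+\epsilon\Delta_y$, where $y=a^\top z$. Put $\beta=m/s$, $\gamma=1/s$, $\Psi=(\psi,\rho-K)$ and $\Lambda(\beta,\gamma)=E\Psi(\gamma X_1-\beta)$. Then (1) reads

$$
\Lambda(\beta,\gamma)=-\frac{\epsilon}{1-\epsilon}\,\Psi(\gamma y-\beta)=O(\epsilon). \tag{6}
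$$

The only zero of $\Lambda$ with $\gamma\ge0$ is $(0,1/s_0)$. Indeed, by symmetry,

$$
2\Lambda_1(\beta,\gamma)=E\big[\psi(\gamma X_1-\beta)-\psi(\gamma X_1+\beta)\big].
$$

For $\beta\neq0$ the integrand has constant sign and is nonzero on the event $\gamma|X_1|<|\beta|$, which has positive probability. So a zero has $\beta=0$, and then $\gamma=1/s_0$.

If $|\beta|+\gamma\to\infty$, then $|\gamma X_1-\beta|\to\infty$ in probability because $X_1$ has a density, and so $\Lambda_2\to\rho(\infty)-K>0$. Since $\Lambda$ is continuous, (6) therefore forces $(\beta,\gamma)\to(0,1/s_0)$ uniformly in $a$. The right side of (6) is thus $-\epsilon\Psi(y/s_0)+o(\epsilon)$.

As $\Psi'(w)$ and $w\Psi'(w)$ are bounded, we may differentiate under the expectation, and $\Lambda$ is $C^1$ for $\gamma>0$. By parity its Jacobian at $(0,1/s_0)$ is $\operatorname{diag}(-B,\,s_0D)$. Inverting $\Lambda$ locally gives

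$$
s_0\beta=\epsilon\,\xi(y)+o(\epsilon),\qquad s_0\gamma=1-\epsilon\,\eta(y)+o(\epsilon). \tag{7}
$$

The implicit function theorem also shows that (6) has a solution for small $\epsilon$ and all $|y|\le\|z\|$.

*Step 2: the boundary.* Put $r_\epsilon(x)=s_0\,r(x;F_\epsilon)=\sup_a|s_0\gamma\,a^\top x-s_0\beta|$. By (7),

$$
r_\epsilon(x)=\max_{\|a\|=1}\Big\{a^\top x-\epsilon\big[\xi(a^\top z)+a^\top x\;\eta(a^\top z)\big]\Big\}+o(\epsilon)(1+\|x\|). \tag{8}
$$

No absolute value is needed, since the expression in braces is odd in $a$. In particular $r_\epsilon(x)=\|x\|+O(\epsilon)(1+\|x\|)$.

Write $A_\epsilon=\{r_\epsilon\le\lambda_\epsilon\}$, with $\lambda_\epsilon$ the $(1-\alpha)$ quantile of $r_\epsilon$ under $F_\epsilon$. For $\lambda$ near $\kappa$, the set $\{r_\epsilon\le\lambda\}$ lies between two centred balls of radii $\lambda+O(\epsilon)$. Also, $F_\epsilon$ and $F$ differ by at most $\epsilon$ on any set. Since $P(R\le\lambda)$ crosses $1-\alpha$ at $\kappa$ with slope $f(\kappa)>0$, it follows that $\lambda_\epsilon=\kappa+O(\epsilon)$.

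The function $t\mapsto r_\epsilon(tu)$ on $[0,\infty)$ is convex, starts below $\lambda_\epsilon$ and tends to infinity. It therefore equals $\lambda_\epsilon$ at exactly one point $t_\epsilon(u)=\kappa+O(\epsilon)$, and

$$
A_\epsilon=\{tu:\ \|u\|=1,\ 0\le t\le t_\epsilon(u)\}.
$$

Take $x=t_\epsilon(u)u$ in (8). Comparison with $a=u$ shows that every maximizer satisfies $\|a-u\|^2=2(1-a^\top u)=O(\epsilon)$. For such $a$, and for $a=u$, the square bracket equals $v(u)+o(1)$ by uniform continuity. Moreover $a^\top x\le t_\epsilon(u)$, with equality at $a=u$. So the maximum is $t_\epsilon(u)-\epsilon v(u)+o(\epsilon)$, which means that

$$
t_\epsilon(u)=\lambda_\epsilon+\epsilon\,v(u)+o(\epsilon). \tag{9}
$$

*Step 3: the atom.* We claim that, for small $\epsilon$,

$$
\mathbf 1(z\in A_\epsilon)=\mathbf 1(\|z\|\le\kappa). \tag{10}
$$

For $\|z\|\ne\kappa$ this follows from $t_\epsilon=\kappa+O(\epsilon)$. In that case the set $\{r_\epsilon=\lambda_\epsilon\}$ misses $z$ and has one point on each ray. It is therefore $F_\epsilon$-null, and $F_\epsilon$ is admissible.

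Now let $\|z\|=\kappa$, and suppose that $z\notin A_\epsilon$ along a sequence $\epsilon\downarrow0$. Monotonicity of $\psi$ and $\rho$ gives $v(u)\le v(z/\kappa)$ for all $u$. By (9), $t_\epsilon(u)\le t_\epsilon(z/\kappa)+o(\epsilon)\le\kappa+o(\epsilon)$. Hence $F_\epsilon(A_\epsilon)\le(1-\epsilon)(1-\alpha)+o(\epsilon)<1-\alpha$, a contradiction.

*Step 4: centring.* Since $M_{h-\bar h}=M_h-\bar h$ at admissible distributions, neither side of (3) changes when $h$ is replaced by $h-\bar h$. So assume $Eh(\kappa U)=0$. Condition on $U$, and use the continuity of $h$, the continuity of $f$ at $\kappa$, and then (9):

$$
\begin{aligned}
\int_{A_\epsilon}h\,dF-\int_{A(F)}h\,dF
&=E\int_\kappa^{t_\epsilon(U)}h(tU)f(t)\,dt\\
&=f(\kappa)\,E\big[h(\kappa U)\,\big(\lambda_\epsilon-\kappa+\epsilon v(U)\big)\big]+o(\epsilon)\\
&=\epsilon f(\kappa)\,E\big[h(\kappa U)\,v(U)\big]+o(\epsilon).
\end{aligned}
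$$

The threshold $\lambda_\epsilon$ has dropped out. Inserting this and (10) into

$$
(1-\alpha)M_h(F_\epsilon)=(1-\epsilon)\int_{A_\epsilon}h\,dF+\epsilon\,h(z)\mathbf 1(z\in A_\epsilon)
$$

gives (3). ∎

### Proof of Theorem 1

Put $Y=\kappa U$, so that $EY=0$ and $EYY^\top=(q_\alpha/p)I$. Formula (3) with $h(x)=x$ gives

$$
IF(z;T_{so},F)=\frac{z\,\mathbf 1(\|z\|\le\kappa)+f(\kappa)E[Yv(U)]}{1-\alpha}. \tag{11}
$$

In particular $T_{so}(F_\epsilon)=O(\epsilon)$, so the term $T_{so}T_{so}^\top$ in (2) does not contribute to first order. Formula (3) with $h(x)=xx^\top$ then gives

$$
IF(z;V_{so},F)=\Big(\frac{c_\alpha q_\alpha}p-1\Big)I+\frac{c_\alpha}{1-\alpha}\Big\{\Big(zz^\top-\frac{q_\alpha}pI\Big)\mathbf 1(\|z\|\le\kappa)+f(\kappa)E\Big[\Big(YY^\top-\frac{q_\alpha}pI\Big)v(U)\Big]\Big\}. \tag{12}
$$

Write $z=te$ with $t=\|z\|$ and $\|e\|=1$, and put $Y_1=e^\top Y$. Then $v(U)=\xi(Y_1t/\kappa)+\kappa\,\eta(Y_1t/\kappa)$. By parity, only $\xi$ contributes to (11) and only $\eta$ to (12).

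Given $Y_1$, the vector $Y-Y_1e$ is uniform on the sphere of squared radius $q_\alpha-Y_1^2$ in $e^\perp$. Therefore

$$
E(Y\mid Y_1)=Y_1e,\qquad E(YY^\top\mid Y_1)=\frac{pY_1^2-q_\alpha}{p-1}\,ee^\top+\frac{q_\alpha-Y_1^2}{p-1}\,I .
$$

The density of $Y_1$ on $(-\kappa,\kappa)$ is $(\omega_{p-1}/\omega_p)\,\kappa^{2-p}(q_\alpha-x_1^2)^{(p-3)/2}$, and $C_p=2\omega_{p-1}$. So for every even continuous function $\varphi$,

$$
f(\kappa)\,E\varphi(Y_1)=g(q_\alpha)\,C_p\,\kappa\int_0^\kappa \varphi(x_1)\,(q_\alpha-x_1^2)^{\frac{p-3}2}\,dx_1 .
$$

The last two displays yield

$$
\begin{aligned}
f(\kappa)E[Yv(U)]&=g(q_\alpha)\,d_0(t)\,e,\\
f(\kappa)E\Big[\Big(YY^\top-\frac{q_\alpha}pI\Big)v(U)\Big]&=g(q_\alpha)\Big\{d_1(t)\,ee^\top-\Big(\frac{q_\alpha d_2(t)}p-\frac{d_3(t)}{p-1}\Big)I\Big\}.
\end{aligned}
$$

For $t>0$, substituting these into (11) and (12) with $e=z/t$ gives the theorem. For $t=0$ the terms involving $e$ vanish, because $\xi(0)=0$ and $E(pY_1^2-q_\alpha)=0$ imply $d_0(0)=d_1(0)=0$. ∎

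### Remark on the case $\|z\|=\kappa$

The admissibility proviso is forced by the definition of the estimator. Let $\|z\|=\kappa$. By (9) and (10), $t_\epsilon(u)\ge\kappa-\epsilon\big(v(z/\kappa)-v(u)\big)+o(\epsilon)$, and so

$$
F_\epsilon(A_\epsilon)\ge1-\alpha+\epsilon\Big\{\alpha-f(\kappa)\big(v(z/\kappa)-Ev(U)\big)\Big\}+o(\epsilon).
$$

Take for $F$ a Student distribution with $\nu$ degrees of freedom, and let $\alpha\to0$. Then $\kappa f(\kappa)/\alpha\to\nu$, while bounded convergence gives

$$
v(z/\kappa)-Ev(U)=\xi(\kappa)+\kappa\,E\big[\eta(\kappa)-\eta(\kappa U_1)\big]=o(\kappa).
$$

For small $\alpha$ the expression in braces is therefore positive. For all small $\epsilon$, no threshold then retains mass exactly $1-\alpha$, and the functionals are undefined at $F_\epsilon$.

## References

- Cholaquidis, A., Fraiman, R., Moreno, L. and Perera, G., 2025. Depth based trimmed means. arXiv:2505.03523.
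- Croux, C. and Haesbroeck, G., 1999. Influence function and efficiency of the Minimum Covariance Determinant scatter matrix estimator. *J. Mult. An.*, 71, 161–190.
- Danskin, J.M., 1967. *The Theory of Max-Min and its Application to Weapons Allocation Problems*. Springer, Berlin.
- Debruyne, M. and Hubert, M., 2009. The influence function of the Stahel-Donoho covariance estimator of smallest outlyingness. *Stat. Prob. Letters*, 79, 275–282.
- Donoho, D.L., 1982. Breakdown properties of multivariate location estimators. Qualifying paper, Harvard University.
- Gervini, D., 2002. The influence function of the Stahel-Donoho estimator of multivariate location and scatter. *Stat. Prob. Letters*, 60, 425–435.
- Hampel, F.R., Ronchetti, E.M., Rousseeuw, P.J. and Stahel, W.A., 1986. *Robust Statistics: The Approach Based on Influence Functions*. Wiley, New York.
- Huang, Y., Lutwak, E., Yang, D. and Zhang, G., 2016. Geometric measures in the dual Brunn-Minkowski theory and their associated Minkowski problems. *Acta Math.*, 216, 325–388.
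- Huber, P.J., 1981. *Robust Statistics*. Wiley, New York.
- Hubert, M., Rousseeuw, P.J. and Vanden Branden, K., 2005. ROBPCA: a new approach to robust principal component analysis. *Technometrics*, 47, 64–79.
- Rousseeuw, P.J., 1984. Least median of squares regression. *J. Am. Stat. Assoc.*, 79, 871–880.
- Stahel, W.A., 1981. *Robuste Schätzungen: infinitesimale Optimalität und Schätzungen von Kovarianzmatrizen*. PhD thesis, ETH Zürich.
- Zuo, Y., 2006. Multidimensional trimming based on projection depth. *Ann. Stat.*, 34, 2211–2251.
- Zuo, Y. and Cui, H., 2005. Depth weighted scatter estimators. *Ann. Stat.*, 33, 381–413.
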